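# The Optimal Convergence Rate of Non-IID Federated Learning with Partial Worker Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with partial participation, $n$ of $m$ workers take part in each of $T$ communication rounds, and each computes $K$ stochastic gradients. For smooth non-convex losses with bounded local and global variance, Yang, Fang and Liu (2021) proved that federated averaging (FedAvg) converges at rate $\mathcal O(\sqrt{K/(nT)}+1/T)$. Later methods achieve $\mathcal O(1/\sqrt{nKT}+1/T+m^{2/3}/(nT))$. We determine the best rate that any algorithm can achieve under the same assumptions. For every $K\ge2$ it is

$$\Theta\left(\frac1{\sqrt{nKT}}+\frac1T+\min\left\{\frac1{(nT)^{2/3}},\frac{\sqrt m}{nT}\right\}\right).$$

We also determine the dependence on the smoothness, the initial gap and both variances, with no logarithmic loss. The upper bound uses a three-level gradient estimator and does not require smooth sample losses. The lower bound holds for all randomized algorithms with arbitrary local updates.

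## 1 Introduction

In FL, a server and $m$ workers train one model while the data stay with the workers. The task is

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim D_i}[F_i(x,\xi)],$$

where the local losses $F_i$ may be non-convex. Progress is measured by $\mathbb E\|\nabla f\|^2$. Two features make this harder than ordinary parallel training.

- **Non-i.i.d. data.** The distributions $D_i$ differ, so local computation alone cannot reveal $\nabla f$.
- **Partial participation.** Only $n$ workers are active in a round. This causes a sampling error that, unlike gradient noise, does not shrink with the number $K$ of local steps.

Yang, Fang and Liu (2021) analyzed FedAvg with separate server and worker learning rates. They obtained $\mathcal O(1/\sqrt{mKT}+1/T)$ for full participation and $\mathcal O(\sqrt{K/(nT)}+1/T)$ for partial participation. Control variates reduce the cost of sampling to $m^{2/3}/(nT)$ (Zhao et al., 2021; Cheng et al., 2024). The faster rates we know of require either small gradient noise or smoothness of the sample losses $F_i(\cdot,\xi)$. This leaves the question: *under the original assumptions, what is the fastest possible rate with partial participation?*

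We answer this question for all $K\ge2$. Our contributions are as follows.

- We give an algorithm whose sampling cost is $\min\{(nT)^{-2/3},\sqrt m/(nT)\}$ and whose noise term remains $1/\sqrt{nKT}$ (Theorem 1). Without any bound on heterogeneity, it improves $m^{2/3}$ to $\sqrt m$ (Corollary 1).
- We prove a matching lower bound for all randomized algorithms and all values of the problem parameters (Theorem 2). It covers sampling with replacement, sampling without replacement, and adaptive selection by the server.
- We show that FedAvg cannot attain this rate with any learning rates allowed by Yang et al. (Theorem 3).

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $m\ge2$ and $1\le n\le m$. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants. The symbols $\mathcal O$ and $\Theta$ also hide the problem constants $L,\Delta,\sigma_L,\sigma_G$ when these are not displayed.

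Section 2 reviews earlier work, Section 3 states the results, Section 4 discusses them, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related work

**Table 1.** Non-convex rates under partial participation. "Initial pass" means that all workers are contacted before training.

| Method | Additional requirement | Rate |
|---|---|---|
| FedAvg (Yang et al., 2021) | none | $\sqrt{\frac K{nT}}+\frac1T$ |
| FedAvg (Karimireddy et al., 2020) | none | $\frac1{\sqrt{nT}}+\frac1{T^{2/3}}$ |
| SCAFFOLD-M (Cheng et al., 2024) | initial pass | $\frac1{\sqrt{nKT}}+\frac1T+\frac{m^{2/3}}{nT}$ |
| CE-LSGD (Patel et al., 2022) | smooth samples | $\frac1T+\frac1{(nT)^{2/3}}$ |
| SCAFFOLD-M-VR (Cheng et al., 2024) | smooth samples, initial pass | $\frac1{(n\sqrt KT)^{2/3}}+\frac1T+\frac{\sqrt m}{nT}$ |
| **This paper (upper and lower bound)** | $K\ge2$ | $\frac1{\sqrt{nKT}}+\frac1T+\min\{\frac1{(nT)^{2/3}},\frac{\sqrt m}{nT}\}$ |

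The factor $\sqrt K$ in the FedAvg bound can be removed by tuning the learning rates (Karimireddy et al., 2020), and also under more general noise conditions (Wang et al., 2026). SCAFFOLD (Karimireddy et al., 2020) has sampling cost $(m/n)^{2/3}/T$, which COFIG (Zhao et al., 2021) and SCAFFOLD-M improve. FRECON (Zhao et al., 2021) reaches $\sqrt m/(nT)$ when the local variance is small. Thus each of our two sampling terms has appeared before under stronger conditions on the noise. To our knowledge, neither has been achieved together with $1/\sqrt{nKT}$ under bounded variance alone.

Our estimator combines ideas from SAGA (Defazio et al., 2014), SARAH (Nguyen et al., 2017) and SVRG (Johnson and Zhang, 2013). Nested reference points are due to Zhou et al. (2018), and ZeroSARAH (Li et al., 2021b) combines stored gradients with a recursion. Our contribution is an arrangement of these parts in which the local noise does not accumulate.

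Among lower bounds, Woodworth et al. (2021) settled the convex i.i.d. problem up to logarithmic factors. Patel et al. (2022) proved non-convex bounds for zero-respecting distributed algorithms, in a model with smooth stochastic gradients. Closest to our proof is the work of Peng, Tang and Jia (2026). They established the $\sqrt m$ factor for sequential finite-sum optimization with exact gradients and individually smooth components, and listed noisy oracles as an open direction.

We use their idea of *dense weak hiding*, in which each component carries a weak copy of each hidden direction. We also use the chain and radial map of Carmon et al. (2020), a gate modeled on Arjevani et al. (2023), and the query graphs of Woodworth et al. (2018). The additional difficulties here are the uniform bound on heterogeneity, parallel workers with many adaptive local steps, and gradient noise. We handle them with a Gaussian form of hiding whose failure probability is exponentially small in the dimension.

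## 3 Optimal Rates for Non-IID Datasets

Each round has $n$ *participants*, selected in one of three ways. The first two are those of Yang et al. (2021), and use independent draws across rounds.

- **Strategy 1:** uniformly with replacement. A worker drawn twice acts as two separate participants.
- **Strategy 2:** uniformly without replacement.
- **Strategy 3:** by the server, using all information from earlier rounds.

Each participant makes at most $K$ successive oracle calls. A call by worker $i$ at $x$ returns $\nabla F_i(x,\xi)$ for a fresh sample $\xi\sim D_i$. A query point may be any measurable function of shared randomness, all earlier rounds, and that participant's own calls in the current round. The output $\hat x$ may depend on the whole history.

We use the assumptions of Yang et al., with the variance bounds imposed at every $x$.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

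**Assumption 2 (Unbiased gradients).** $\mathbb E\,\nabla F_i(x,\xi)=\nabla F_i(x)$ for all $i,x$.

**Assumption 3 (Local and global variance).** For all $i,x$,
$$\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma_L^2,\qquad \|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_G^2 .$$

An instance is *admissible* if these assumptions hold and $f(x_0)-\inf f\le\Delta$. We put $H=L\Delta>0$. Smoothness gives $\|\nabla f(x_0)\|^2\le2H$.

Our algorithm keeps vectors $c_1,\dots,c_m$ at the server. In *memoryless mode* they are always zero, and in *memory mode* they are updated. It uses two subroutines, each lasting $\ell$ rounds.

- $\mathrm{Diff}_\ell(x,y)$. Each participant returns the mean of $\lfloor K/2\rfloor$ stochastic gradients at $x$ minus the mean of $\lfloor K/2\rfloor$ at $y$. The result is the average of the $\ell n$ replies.
- $\mathrm{Anchor}_\ell(x)$. Each participant $i$ returns the mean $\bar g$ of $K$ stochastic gradients at $x$. The result is $\frac1m\sum_ic_i$ plus the average of $\bar g-c_i$ over the $\ell n$ replies. Afterwards, in memory mode, $c_i$ is replaced by the first reply of worker $i$, if there was one.

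> **Algorithm 1: Three-level federated variance reduction.**
>
> Given $T$ and $r\in[T]$, set $B=rn$, $b=\lceil\sqrt B\rceil$, $N=\lfloor T/r\rfloor$, $h=\min\{b^2,N\}$ and $\eta=1/(7L)$.
>
> For $s=0,\dots,N-1$:
> 1. If $b^2$ divides $s$, set $a\leftarrow\mathrm{Anchor}_{rh}(x_s)$.
> 2. If $b$ divides $s$ but $b^2$ does not, set $a\leftarrow a+\mathrm{Diff}_{rb}(x_s,x_{s-b})$.
> 3. Set $g_s=a+\mathrm{Diff}_r(x_s,x_{b\lfloor s/b\rfloor})$ and $x_{s+1}=x_s-\eta g_s$.
>
> Return $\hat x$ drawn uniformly from $x_0,\dots,x_{N-1}$.

### 3.1 Convergence analysis of the three-level method

**Theorem 1.** *Let $K\ge2$ and use Strategy 1 or 2. On every admissible instance, Algorithm 1 takes at most $4T$ rounds and satisfies*
$$\min_{s<N}\mathbb E\|\nabla f(x_s)\|^2\le\mathbb E\|\nabla f(\hat x)\|^2\le\frac{28Hr}T+\frac{66\sigma_L^2}{rnK}+\Phi .$$

*(a) In memoryless mode, $\Phi=\dfrac{\sigma_G^2}{(rn)^2}+\dfrac{2\sigma_G^2}{nT}$.*

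*(b) In memory mode with $rn\ge\sqrt m$, $\Phi=\dfrac{8W_0}{nT}$, where $W_0=\frac1m\sum_i\mathbb E\|c_i-\nabla F_i(x_0)\|^2$ is the error of the initial vectors. This part does not use the bound $\sigma_G$.*

**Remark 1.** Without smooth samples, the noise in a gradient difference does not vanish as the two points approach each other. A recursion updated at each of $B$ steps, with $B$ replies per step, therefore accumulates variance of order $\sigma_L^2/K$. Step 2 updates $b$ times less often, with $b$ times more replies. For the same number of rounds, this lowers the accumulated variance to order $\sigma_L^2/(BK)$. Step 3 bridges the gaps between updates, and its noise is used only once.

**Corollary 1.** *In the setting of Theorem 1(b), initialize each $c_i$ as a mean of $K$ stochastic gradients at $x_0$. Take*
$$r=\left\lceil\max\left\{1,\sqrt{\frac{\sigma_L^2T}{HnK}},\frac{\sqrt m}n\right\}\right\rceil,$$
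*and return $x_0$ if $r>T$. Then, with no bound on heterogeneity,*
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{H\sigma_L^2}{nKT}}+\frac HT\left(1+\frac{\sqrt m}n\right).$$

**Remark 2.** Under the same assumptions, SCAFFOLD-M has this bound with $m^{2/3}$ in place of $\sqrt m$. The next theorem needs no initial pass and counts every round.

### 3.2 The optimal rate for full and partial worker participation

Define the minimax error of $T$-round algorithms by
$$\mathcal R(T)=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{\text{admissible instances on }\mathbb R^d}\mathbb E\|\nabla f(\hat x)\|^2 .$$

Let $q$ be the probability that a given worker is missed in one round. Thus $q=(1-1/m)^n$ for Strategy 1 and $q=1-n/m$ for Strategy 2. Put
$$\pi_T=\begin{cases}q^T\,\mathbf 1\{mq^T\ge1\}&\text{for Strategies 1 and 2,}\\ \mathbf 1\{nT\le m/2\}&\text{for Strategy 3,}\end{cases}$$
and define
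$$U_{\rm par}=\frac HT+\sqrt{\frac{H\sigma_L^2}{nKT}}+\min\left\{\left(\frac{H\sigma_G}{nT}\right)^{2/3},\frac{H\sqrt m}{nT}\right\}+\frac{\sigma_G^2\pi_T}{nT},$$
$$U_{\rm ser}=\frac H{KT}+\sqrt{\frac{H\sigma_L^2}{KT}}+\sigma_G^2,\qquad\quad \Psi(T)=\min\{H,\ U_{\rm par},\ U_{\rm ser}\}.$$

**Theorem 2 (Main result).** *There are absolute constants $c,C>0$ such that, for each of the three strategies and all $m,n,T,L,\Delta,\sigma_L,\sigma_G$,*
$$\mathcal R(T)\ge c\,\Psi(T)\quad\text{for }K\ge1,\qquad\qquad \mathcal R(7T)\le C\,\Psi(T)\quad\text{for }K\ge2 .$$

**Remark 3.** One of three methods is therefore always optimal: returning $x_0$, running Algorithm 1, or running serial SGD on one participant per round. The four terms of $U_{\rm par}$ are the costs of limited communication, gradient noise, worker sampling, and workers that are never seen. Except in $\pi_T$, replacing $T$ by $7T$ changes each term by only a constant factor.

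**Corollary 2.** *Fix positive $L,\Delta,\sigma_L,\sigma_G$. For each strategy, uniformly in $m,n,T$ and $K\ge2$,*
$$\mathcal R(T)=\Theta\left(\frac1{\sqrt{nKT}}+\frac1T+\min\left\{\frac1{(nT)^{2/3}},\frac{\sqrt m}{nT}\right\}\right).$$

**Remark 4.** For $n=m$ this is $\Theta(1/\sqrt{mKT}+1/T)$, so the full-participation rate of Yang et al. is optimal. For $\sigma_G=0$, Theorem 2 is a non-convex counterpart of the result of Woodworth et al. (2021), without logarithmic factors.

The case $n=1$ also settles the bounded-variance version of the noisy finite-sum problem raised by Peng et al. (2026).

**Corollary 3.** *Drop the bound $\sigma_G$, and let a sequential algorithm choose the component and the point of each oracle call. For $0<\epsilon<cH$, the optimal number of calls needed to guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ is, up to absolute constants,*
$$m+\frac{\sqrt m\,H}\epsilon+\frac{H\sigma_L^2}{\epsilon^2}.$$

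Finally, a sharper analysis of FedAvg could not give these rates. In FedAvg, each participant takes $K$ SGD steps of size $\eta_L$, and the server adds $\eta$ times the mean displacement. Yang et al. require $\eta_L\le1/(8KL)$.

**Theorem 3.** *Let $\nu=1$ for Strategy 1 and $\nu=(m-n)/(m-1)$ for Strategy 2. For every $T$, $\eta>0$ and $0<\eta_L\le1/(KL)$, there is an admissible instance with exact gradients on which FedAvg satisfies*
$$\min_{0\le t\le T}\mathbb E\|\nabla f(x_t)\|^2\ge\frac14\min\left\{H,\sqrt{\frac{\nu H\sigma_G^2}{nT}}\right\}.$$

## 4 Discussion

In this section the problem constants are fixed and positive, as in Corollary 2.

**Convergence Rate:** The improvement over earlier bounds can be polynomial. For example, take $n$ constant, $K\approx\sqrt m$ and $T\approx m^{3/2}$. The bound of Yang et al. is then $m^{-1/2}$, tuned FedAvg gives $m^{-3/4}$, and SCAFFOLD-M gives $m^{-5/6}$. The optimal rate is $m^{-1}$.

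**Number of Local Steps:** The rate $\mathcal O(1/\sqrt{nKT})$, which is a linear speedup in both $n$ and $K$, is attainable if and only if
$$K=\mathcal O\left(\min\left\{\frac Tn,\ \max\left\{(nT)^{1/3},\frac{nT}m\right\}\right\}\right).$$
For $n=m$ this is the threshold $T/m$ of Yang et al., which no algorithm can improve in order.

**Number of Workers:** The sampling term is $\mathcal O(1/T)$ exactly when $n$ is at least of order $\min\{\sqrt m,\sqrt T\}$. Also, the memoryless mode is optimal whenever $m\ge(nT)^{2/3}$. For such large populations, storing per-worker information cannot improve the worst-case order.

## 5 Conclusions and future work

We determined the minimax rate of smooth non-convex FL under bounded local and global variance. The upper bound requires $K\ge2$, because a participant evaluates gradients at two points. The case $K=1$ with random partial participation is not settled here. Our lower bounds use high-dimensional instances, and our parameter choices use the problem constants. Fixed dimension, parameter-free methods and empirical performance are left for future work.

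## A Appendix: Proofs

For Strategies 1 and 2 we have $1-n/m\le q\le e^{-n/m}$, and hence $q^T\ge1-nT/m$. So for all three strategies,
$$nT\le m/2\quad\Longrightarrow\quad\pi_T\ge1/2.\tag{1}$$

### A.1 Proof of Theorem 1

**Number of rounds.** Step 1 runs $M=\lceil N/b^2\rceil$ times and costs $Mrh\le2rN$ rounds. Step 2 runs at most $N/b$ times and costs at most $rN$ rounds. Step 3 costs $rN$ rounds. The total is at most $4rN\le4T$.

**Error of one call.** Put $\sigma^2=6\sigma_L^2/K$. Since $\lfloor K/2\rfloor\ge K/3$, the gradient noise in any reply has variance at most $\sigma^2$. Let
$$\delta_s=\mathbb E\|x_{s+1}-x_s\|^2,\qquad D=\sum_{s<N}\delta_s.$$
These are finite by induction on $s$.

Let $z_k=x_{kb^2}$ be the $k$-th anchor point, and let $c_i^k$ be the stored vectors just before that call. Let $V_k$ be the expectation of the variance of $\nabla F_i(z_k)-c_i^k$ over a uniform $i\in[m]$.

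By Lemma 4, conditionally on the past, $\mathrm{Diff}_\ell(x,y)$ is unbiased for $\nabla f(x)-\nabla f(y)$, and the $k$-th anchor is unbiased for $\nabla f(z_k)$. Their mean squared errors are at most
$$\frac{L^2\,\mathbb E\|x-y\|^2+\sigma^2}{\ell n}\qquad\text{and}\qquad\frac{V_k+\sigma^2}{hB},$$
respectively. Conditional unbiasedness also makes the errors of different calls orthogonal in $L^2$.

**Total error.** By telescoping, $e_s:=g_s-\nabla f(x_s)$ is the sum of the errors of the latest anchor, the Step 2 calls since that anchor, and the current Step 3 call. We bound their contributions to $\sum_s\mathbb E\|e_s\|^2$ separately, using
$$\mathbb E\|x_s-x_{s'}\|^2\le(s-s')\sum_{l=s'}^{s-1}\delta_l.$$

- Each anchor enters at most $h$ of the $e_s$. The anchors contribute at most $(\sum_kV_k+N\sigma^2)/B$.
- Each Step 2 call enters at most $b^2$ of the $e_s$. These calls span disjoint intervals of length $b$, so they contribute at most
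$$b^2\cdot\frac{L^2bD+(N/b)\sigma^2}{bB}=\frac{L^2b^2D+N\sigma^2}B .$$
- Each Step 3 call enters one $e_s$ and spans at most $b$ steps. Each $\delta_l$ occurs in at most $b$ such calls. They contribute at most $(L^2b^2D+N\sigma^2)/B$.

Since $B\le b^2\le4B$, we obtain
$$\sum_{s<N}\mathbb E\|e_s\|^2\le8L^2D+\frac{3N\sigma^2}B+\frac1B\sum_{k<M}V_k.\tag{2}$$

**Memoryless mode.** Here $V_k\le\sigma_G^2$ and $M\le1+N/B$. Since $NB\ge nT/2$, the last term of (2) is at most $N\Phi$.

**Memory mode.** Here $V_k\le W_k:=\frac1m\sum_i\mathbb E\|c_i^k-\nabla F_i(z_k)\|^2$. If $k+1<M$, then $h=b^2$. In that case anchor $k$ misses a given worker with probability $q^{rb^2}\le e^{-B^2/m}\le e^{-1}$, independently of the past. Therefore
$$\frac1m\sum_i\mathbb E\|c_i^{k+1}-\nabla F_i(z_k)\|^2\le e^{-1}W_k+\sigma^2 .$$
By smoothness, $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $2/e<3/4$,
$$W_{k+1}\le\tfrac34W_k+2\sigma^2+2L^2b^2\sum_{l=kb^2}^{(k+1)b^2-1}\delta_l .$$
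Summing gives $\sum_kW_k\le4W_0+8N\sigma^2+8L^2b^2D$. So the last term of (2) is at most $N\Phi+8N\sigma^2/B+32L^2D$.

In both modes, then,
$$\sum_{s<N}\mathbb E\|e_s\|^2\le40L^2D+\frac{11N\sigma^2}B+N\Phi.\tag{3}$$

**Descent.** As in Li et al. (2021a), smoothness and the identity $2\langle\nabla f(x_s),g_s\rangle=\|\nabla f(x_s)\|^2+\|g_s\|^2-\|e_s\|^2$ give
$$f(x_{s+1})\le f(x_s)-\frac\eta2\|\nabla f(x_s)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{s+1}-x_s\|^2+\frac\eta2\|e_s\|^2 .$$
Take expectations, sum over $s$, and multiply by $2/\eta=14L$:
$$\sum_{s<N}\mathbb E\|\nabla f(x_s)\|^2\le14H-42L^2D+\sum_{s<N}\mathbb E\|e_s\|^2 .$$
Insert (3), divide by $N$, and use $N\ge T/(2r)$. ∎

*Proof of Corollary 1.* If $r\le T$, substitute $r$ into Theorem 1(b) and use $W_0/(nT)\le\sigma_L^2/(rnK)$. If $r>T$, the claimed bound is at least $H$, so $x_0$ satisfies it. ∎

### A.2 Proof of Theorem 2

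Write $U_{\rm par}=H/T+S+P+Q$, with the terms in their displayed order. Put
$$r_*=\sqrt{\frac{\sigma_L^2T}{HnK}},\qquad m_*=\left(\frac{\sigma_G^2nT}H\right)^{2/3}.$$
Then
$$S=\frac{Hr_*}T,\qquad\frac{\sigma_L^2}{nK}=r_*S,\qquad P=\frac{H\sqrt{\min\{m_*,m\}}}{nT},\qquad\sigma_G^2\ge m_*P.\tag{4}$$
The last relation is an equality when $m_*\le m$.

**Upper bound.** Returning $x_0$ gives error at most $2H$, and Lemma 5 gives $3U_{\rm ser}$. It remains to achieve error $\lesssim U_{\rm par}$ when $U_{\rm par}\le H$. Under Strategy 3, the server imitates Strategy 1 unless stated otherwise.

Take $r=\lceil\max\{1,r_*,PT/H\}\rceil$. Each entry of the maximum is at most $U_{\rm par}T/H\le T$, so $r\in[T]$. By (4),
$$\frac{Hr}T\le2U_{\rm par},\qquad\frac{\sigma_L^2}{rnK}\le S,\qquad(rn)^2\ge\min\{m_*,m\}.$$
So only $\Phi$ remains to be bounded.

*Case $m_*\le m$.* Use memoryless mode. Then $\sigma_G^2/(rn)^2\le P$. If $nT\le m/2$, then $\sigma_G^2/(nT)\le2Q$ by (1). Otherwise $\sigma_G^2/(nT)\le2m_*P/m\le2P$.

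*Case $m_*>m$.* Use memory mode, preceded by $3T$ warm-up rounds at $x_0$. Each worker seen in the warm-up supplies a mean of $K$ gradients as its initial $c_i$. The other $c_i$ are zero. The total number of rounds is at most $7T$.

Suppose first that $\pi_T>0$. A given worker is missed in the warm-up with probability at most $\pi_T$. Since $\frac1m\sum_i\|\nabla F_i(x_0)\|^2\le\sigma_G^2+2H$, we have
$$W_0\le\sigma_L^2/K+\pi_T(\sigma_G^2+2H).$$
Hence $\Phi\lesssim S+Q+H/T$.

Suppose next that $\pi_T=0$. Under Strategy 3 we have $3nT>m$, and the server visits every worker in the warm-up. Under Strategies 1 and 2, we return $x_0$ if any worker is missed. Since $mq^T<1$, this happens with probability at most
$$mq^{3T}\le\frac{q^T}m\le\frac{e^{-nT/m}}m\le\frac1{nT},$$
so it adds at most $2H/(nT)$ to the error. Conditionally on seeing every worker, $W_0\le\sigma_L^2/K$ and $\Phi\le8S$. This proves the upper bound.

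**Lower bound.** We may assume that $x_0=0$ and that every participant makes exactly $K$ calls. Represent the $k$-th call of participant $\ell$ in round $t$ by a *node* $v=(t,\ell,k)$. Write $v'\prec v$ if $v'$ belongs to an earlier round, or is an earlier call of the same participant in the same round. Add an output node that follows all other nodes.

A *schedule* with $J$ levels is a fixed map $\lambda$ from nodes to $[J]$ that is nondecreasing along $\prec$ and gives level $J$ to the output node alone. For a node $v$, let
$$A(v)=\{v'\prec v:\lambda(v')=\lambda(v)\}.$$
The schedule has *call width* at most $\kappa$ if every $A(v)$ has at most $\kappa$ nodes. It has *worker width* at most $\kappa$ if every $A(v)$ involves at most $\kappa$ distinct workers, however the participants are selected.

Lemma 1 below shows that
$$\mathcal R(T)\gtrsim\min\{H/J,\ \sigma_L^2/\kappa\}\qquad\text{for call width at most }\kappa,\tag{5}$$
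$$\mathcal R(T)\gtrsim\min\{H/(J\sqrt\kappa),\ \sigma_G^2/\kappa\}\qquad\text{for worker width at most }\kappa,\ \ 1\le\kappa\le m/2.\tag{6}$$
When $\kappa=0$, the second entry in (5) is omitted. We now derive each term of $\Psi$.

*Step 1: local computation.* For $\kappa\in[K]$, take
$$\lambda(t,\ell,k)=(t-1)\lceil K/\kappa\rceil+\lceil k/\kappa\rceil.$$
This schedule has $J\le3KT/\kappa$ and call width at most $\kappa-1$. With $\kappa=1$, (5) gives $\mathcal R(T)\gtrsim H/(KT)$.

Let $\kappa_*=\sqrt{\sigma_L^2KT/H}$. If $\kappa_*\ge1$, the choice $\kappa=\lfloor\min\{\kappa_*,K\}\rfloor$ gives
$$\mathcal R(T)\gtrsim\min\left\{\frac HT,\sqrt{\frac{H\sigma_L^2}{KT}}\right\}.\tag{7}$$
If $\kappa_*<1$, the square root is below $H/(KT)$, so (7) still holds.

*Step 2: communication.* The schedule $\lambda(t,\ell,k)=t$ has $J=T+1$ and worker width at most 1. By (6), $\mathcal R(T)\gtrsim\min\{H/T,\sigma_G^2\}$. Together with Step 1, this gives
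$$\mathcal R(T)\gtrsim\min\{H/T,U_{\rm ser}\}.\tag{8}$$

*Step 3: gradient noise.* For $r\in[T]$, the schedule $\lambda(t,\ell,k)=\lceil t/r\rceil$ has $J\le3T/r$, call width at most $rnK$, and worker width at most $rn$. If $r_*\ge1$, take $r=\lfloor\min\{r_*,T\}\rfloor$. Then (4) and (5) give
$$\mathcal R(T)\gtrsim\min\{H,S\}.\tag{9}$$
If $r_*<1$, then $S$ is at most the right side of (7), so (9) still holds.

*Step 4: unseen workers.* We show that
$$\mathcal R(T)\gtrsim\min\{H,Q\}.\tag{10}$$
Assume $Q>0$. Under Strategy 1 or 2, let $Y$ count the workers that are never drawn, so that $\mathbb EY=m\pi_T\ge1$. Two given workers are both missed in a round with probability $(1-2/m)^n$ or $\frac{(m-n)(m-n-1)}{m(m-1)}$, respectively. Both are at most $q^2$. Hence
$$\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2\le2(\mathbb EY)^2.$$
By the Paley–Zygmund inequality, $Y\ge m\pi_T/2$ with probability at least $1/8$. Condition on such a sequence of draws and put $\kappa=m-Y\le nT$. Under Strategy 3, simply put $\kappa=nT\le m/2$.

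In either case at most $\kappa<m$ workers are seen, and $\kappa m/(m-\kappa)\le2nT/\pi_T$. Independently of the draws, take $u,w_1,\dots,w_m$ as in Lemma 3(ii), with $\tau^2=2048\,nT/\pi_T$. Use exact gradients of
$$F_i(x)=\frac L2\|x\|^2-\alpha\langle u+w_i,x\rangle,\qquad\alpha^2=\min\left\{H,\frac{\sigma_G^2}{4\tau^2}\right\}.$$
Then $\nabla f(x)=Lx-\alpha u$, and the initial gap is $\alpha^2/(2L)\le\Delta$. The instance is admissible if all $\|w_i\|\le2\tau$, which has probability tending to 1 as $d\to\infty$.

By Lemma 3, $\langle u,\hat x\rangle\le\|\hat x\|/16$ with probability tending to 1. This inequality implies $\|L\hat x-\alpha u\|\ge\alpha/2$. So for large $d$, with unconditional probability at least $1/16$, the instance is admissible and $\|\nabla f(\hat x)\|\ge\alpha/2$. Averaging over instances proves (10).

*Step 5: worker sampling.* We show that
$$P>2H/T\quad\Longrightarrow\quad\mathcal R(T)\gtrsim\min\{H,P\}.\tag{11}$$
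Put $k=\frac12\min\{m_*,m\}$. By (4), $P=H\sqrt{2k}/(nT)$ and $\sigma_G^2\ge2kP$. The hypothesis gives $k>2n^2\ge n$.

If $k\le nT$, use the schedule of Step 3 with $r=\lfloor k/n\rfloor$. Then $k/2\le rn\le k\le m/2$, and (6) gives
$$\mathcal R(T)\gtrsim\min\left\{\frac{H\sqrt{rn}}{nT},\frac{\sigma_G^2}{rn}\right\}\ge\frac P2 .$$
If $k>nT$, then $nT<m/2$. By (1), $Q\ge\sigma_G^2/(2k)\ge P$, and (10) applies.

*Conclusion.* We have
$$\Psi(T)\le\min\{3H/T,U_{\rm ser}\}+\min\{H,S\}+\min\{H,Q\}+\min\{H,P\}\,\mathbf 1\{P>2H/T\}.$$
By (8)–(11), each term is $\lesssim\mathcal R(T)$. ∎

*Proof of Corollary 2.* With the constants fixed, $H$ and $U_{\rm ser}$ are bounded away from zero, $U_{\rm par}=\mathcal O(1)$, and $Q=\mathcal O(1/T)$. So $\Psi(T)$ has the stated order. For $T\ge7$, apply the upper bound at $\lfloor T/7\rfloor$. For $T<7$, return $x_0$. ∎

*Proof of Corollary 3.* For the upper bound, use Corollary 1 with $n=1$ and $K=2$. Its initialization costs $2m$ calls. For the lower bound, use Theorem 2 with Strategy 3 and $n=K=1$, and let $\sigma_G\to\infty$. Error at most $\epsilon<cH$ then forces $T>m/2$, $H\sqrt m/T\lesssim\epsilon$ and $\sqrt{H\sigma_L^2/T}\lesssim\epsilon$. ∎

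#### A.2.1 Key Lemmas

Fix a nondecreasing $C^\infty$ function $\chi$ that equals 0 on $(-\infty,1/16]$ and 1 on $[1/8,\infty)$. Put $\psi(y)=\chi(y/2)$ and $\rho(z)=z/\sqrt{1+\|z\|^2}$.

In this subsection, $x=(x_1,\dots,x_J)$ consists of $J$ blocks in $\mathbb R^d$. Given unit vectors $u_1,\dots,u_J$, let $y_j=\langle u_j,\rho(x_j)\rangle\in(-1,1)$ and $y_0=1$. For $w=(w_1,\dots,w_J)$, define
$$f_u(x)=\frac12\|x\|^2-\sum_{j=1}^J\psi(y_{j-1})(1+y_j),\qquad G_w(x)=\sum_{j=1}^J\Gamma_j\,\langle w_j,\rho(x_j)\rangle,$$
where
$$\Gamma_j=\psi(y_{j-1})\big(1-\chi(Z_j)\big),\qquad Z_j=\sum_{k\ge j}\chi(y_k).$$

**Lemma 1 (Schedules).** *Inequalities (5) and (6) hold.*

*Proof.* Draw $u_1,\dots,u_J$ independently and uniformly from the unit sphere, and put $\tau^2=2048\kappa$. We use two families of instances.

- For (5), every worker has sample loss $f_u-G_w$. The sample $w$ has independent $\mathcal N(0,\tau^2I/d)$ blocks and is drawn afresh at each call. Thus $F_i=f_u$ for all $i$.
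- For (6), gradients are exact and $F_i=f_u-G_{w^i}$. For each $j$ independently, the vectors $w^1_j,\dots,w^m_j$ are drawn once, as in Lemma 3(ii). They sum to zero, so $f=f_u$.

Call $u_j$, together with the $j$-th blocks of all the vectors $w$, the *level-$j$ data*. Data at different levels are independent.

Fix the algorithm's random seed, including any random draws of workers. Consider a *surrogate run*, in which node $v$ is answered using the function $F^{\lambda(v)}$ of Lemma 2(d) instead of $f_u-G_w$. Let $x^v$ be the point chosen at node $v$ in this run.

Fix $v$ and $j\ge\lambda(v)$, and condition on the data at levels below $j$.

- If $j>\lambda(v)$, then $x^v$ is already determined.
- If $j=\lambda(v)$, then $x^v$ can be computed by simulating the predecessors of $v$ in order. The only level-$j$ data needed are the sums $u_j+w_j$ at the nodes of $A(v)$. At most $\kappa$ such vectors are inspected.

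In both cases Lemma 3, applied with $p=\rho(x_j^v)$, gives
$$\mathbb P\big(y_j(x^v)\ge1/16\big)\le e^{-d/2048}.$$

There are at most $(nKT+1)J$ pairs $(v,j)$. So with probability tending to 1 as $d\to\infty$, we have $y_j(x^v)<1/16$ for all $v$ and all $j\ge\lambda(v)$. On this event, Lemma 2(d) and induction along $\prec$ show that the true run equals the surrogate run. In particular $y_J(\hat x)<1/16$, so $\|\nabla f_u(\hat x)\|\ge1/5$ by Lemma 2(c).

It remains to rescale. By Lemma 2(a,b), the first family is $\beta$-smooth with $\beta=C_0$, has local variance at most $C_0^2\tau^2$, and has no heterogeneity. In the second family, all $\|w_j^i\|\le2\tau$ with probability tending to 1. On that event each $F_i$ is $\beta$-smooth with $\beta=C_0(1+2\tau)$, and $\|\nabla F_i-\nabla f\|\le2C_0\tau$ everywhere.

Replace every loss $F$ by
$$x\mapsto\frac{\alpha^2\beta}L\,F\!\left(\frac{Lx}{\alpha\beta}\right).$$
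This multiplies gradients by $\alpha$, makes the smoothness constant $L$, and makes the gap at most $2J\alpha^2\beta/L$. The instances are admissible, on the event above, if we take respectively
$$\alpha^2=\min\left\{\frac H{2J\beta},\frac{\sigma_L^2}{C_0^2\tau^2}\right\},\qquad\alpha^2=\min\left\{\frac H{2J\beta},\frac{\sigma_G^2}{4C_0^2\tau^2}\right\}.$$
When $\tau=0$ the second entry is omitted, and when $\alpha=0$ there is nothing to prove.

The scaling is deterministic, so the preceding argument applies to any algorithm for the scaled problem. For large $d$, with probability at least $1/2$, the instance is admissible and $\|\nabla f(\hat x)\|\ge\alpha/5$. Hence some fixed admissible instance has expected error at least $\alpha^2/50$. ∎

**Lemma 2 (The chain).** *There is an absolute constant $C_0\ge1$ such that the following hold.*

*(a) $f_u(0)-\inf f_u\le2J$, and $\|\nabla^2f_u\|\le C_0$ everywhere.*

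*(b) For each $u,x$ there is an index $j$, not depending on $w$, such that $\|\nabla G_w(x)\|$ and $\|\nabla^2G_w(x)\|$ are at most $C_0\|w_j\|$.*

*(c) If $y_J\le1/4$, then $\|\nabla f_u(x)\|\ge1/5$.*

*(d) For each $\lambda\in[J]$ there is a smooth function $F^\lambda$, determined by $(u_j,w_j)_{j<\lambda}$ and $u_\lambda+w_\lambda$, that equals $f_u-G_w$ on the open set where $y_j<1/16$ for all $j\ge\lambda$.*

*Proof.* Put $R=\sqrt{1+\|z\|^2}$ and $p=\rho(z)$. For a vector $\omega$, the gradient and Hessian of $z\mapsto\langle\omega,\rho(z)\rangle$ are
$$\frac{\omega-\langle\omega,p\rangle p}R,\qquad-\frac{\omega p^\top+p\omega^\top+\langle\omega,p\rangle(I-3pp^\top)}{R^2}.\tag{12}$$
Their norms are at most $\|\omega\|$ and $6\|\omega\|$. Since the $y_j$ depend on disjoint blocks, any smooth function $\phi(y)$ satisfies
$$\|\nabla_x\phi\|\le\|\nabla_y\phi\|,\qquad\|\nabla_x^2\phi\|\le\|\nabla_y^2\phi\|+6\|\nabla_y\phi\|_\infty.\tag{13}$$

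(a) We have $f_u(0)=-1$ and $f_u\ge-2J$. As a function of $y\in(-1,1)^J$, the sum in $f_u$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Now apply (13).

(b) If $\Gamma_j\ne0$, then $y_{j-1}>1/8$ and $Z_j<1/8$. The latter implies $y_k<1/8$ for all $k\ge j$. So at most one $\Gamma_j$ is nonzero at any point.

All derivatives of $\chi$ vanish wherever $\chi\in\{0,1\}$. Hence, wherever $\Gamma_j=0$, its first and second derivatives vanish too. At most one term of $G_w$ therefore contributes to the derivatives at $x$.

Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$. For the contributing index, it follows that
$$\|\nabla_yZ_j\|^2\le2\|\chi''\|_\infty Z_j\le\|\chi''\|_\infty/4 .$$
Also, $\nabla_y^2Z_j$ is diagonal with bounded entries. Thus $\Gamma_j$ and its first two derivatives in $y$ are bounded by absolute constants. The claim follows from (12), (13) and the product rule.

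(c) Let $j\ge1$ be the first index with $y:=y_j\le1/4$, so that $\psi(y_{j-1})=1$. Evaluate $R$ and $p$ at $z=x_j$. The $j$-th block of $\nabla f_u$ is
$$g=Rp-\frac aR(u_j-yp),$$
where $a=1+\psi'(y_j)(1+y_{j+1})\ge1$ if $j<J$, and $a=1$ if $j=J$. Using $\|p\|^2=1-R^{-2}$, we get
$$\langle p-u_j,g\rangle=R(1-y)-\frac1R+\frac aR\left(1-y^2-\frac y{R^2}\right).$$
The last bracket is nonnegative for $-1<y\le1/4$. So the expression is at least its value at $a=1$, which is $R(1-y)-y^2/R-y/R^3$.

For $y\le0$ this is at least $1+|y|-y^2\ge1$. For $0\le y\le1/4$ it is at least $1-2y-y^2\ge7/16$. Since $\|p-u_j\|\le2$, we conclude that $\|g\|\ge7/32>1/5$.

(d) On the stated set, $\chi(y_j)=\psi(y_j)=0$ for all $j\ge\lambda$. So all terms with index above $\lambda$ vanish, and $\Gamma_\lambda=\psi(y_{\lambda-1})$. Let $\widetilde\Gamma_j$ be $\Gamma_j$ with the sum $Z_j$ restricted to $k<\lambda$. Then we may take
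$$F^\lambda=\frac12\|x\|^2-\sum_{j<\lambda}\Big[\psi(y_{j-1})(1+y_j)+\widetilde\Gamma_j\langle w_j,\rho(x_j)\rangle\Big]-\psi(y_{\lambda-1})\big(1+\langle u_\lambda+w_\lambda,\rho(x_\lambda)\rangle\big).$$
∎

**Lemma 3 (Gaussian hiding).** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Let $\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,\tau^2I/d)$ vectors, independent of $u$. Suppose that either*

*(i) $w_i=\zeta_i$ and $\tau^2\ge1024\kappa$; or*

*(ii) $w_i=\zeta_i-\frac1m\sum_{l\le m}\zeta_l$ for $i\in[m]$, with $\kappa<m$ and $\tau^2\ge1024\,\kappa m/(m-\kappa)$.*

*An observer adaptively inspects at most $\kappa$ of the vectors $z_i=u+w_i$ and outputs $p$ with $\|p\|\le1$. Then*
$$\mathbb P(\langle u,p\rangle\ge1/16)\le e^{-d/2048}.$$

*Proof.* We use the spherical cap bound: for fixed $\|p\|\le1$ and $0<\varepsilon<1$, $\mathbb P(\langle u,p\rangle\ge\varepsilon)\le e^{-d\varepsilon^2/2}$ (Ball, 1997, Lemma 2.2). This settles $\kappa=0$. Otherwise, we may assume that the observer is deterministic and inspects exactly $\kappa$ distinct indices.

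We first remove the adaptivity. For an ordered tuple $\mathbf i$ of distinct indices, let $A_{\mathbf i}$ be the set of answer sequences on which the observer requests $\mathbf i$. These sets partition $(\mathbb R^d)^\kappa$, and the observer requests $\mathbf i$ exactly when $z_{\mathbf i}\in A_{\mathbf i}$. By exchangeability, $(u,z_{\mathbf i})$ has the law of $(u,z_1,\dots,z_\kappa)$. Summing over $\mathbf i$ shows that $u$ and the observed answers have this same joint law. So we may take $p$ to be a function of $z_1,\dots,z_\kappa$.

Given $u$, these vectors are jointly Gaussian with mean $\mathbf 1\otimes u$ and covariance $\frac{\tau^2}d\Sigma\otimes I_d$. In case (i), $\Sigma=I_\kappa$ and $\mathbf 1^\top\Sigma^{-1}\mathbf 1=\kappa$. In case (ii), $\Sigma=I_\kappa-\frac1m\mathbf 1\mathbf 1^\top$ and $\mathbf 1^\top\Sigma^{-1}\mathbf 1=\kappa m/(m-\kappa)$.

Let $\mathbb P_0$ be the law in which the mean is replaced by zero, so that the observations are independent of $u$. The likelihood ratio $\Lambda=d\mathbb P/d\mathbb P_0$ satisfies
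$$\mathbb E_0\Lambda^2=\exp\left(\frac d{\tau^2}\mathbf 1^\top\Sigma^{-1}\mathbf 1\right)\le e^{d/1024}.$$
For $E=\{\langle u,p\rangle\ge1/16\}$, the cap bound gives $\mathbb P_0(E)\le e^{-d/512}$. By Cauchy–Schwarz,
$$\mathbb P(E)\le\sqrt{\mathbb P_0(E)\,\mathbb E_0\Lambda^2}\le e^{-d/2048}.$$
∎

### A.3 Proof of Theorem 3

We combine a noisy direction with a slow one, a familiar device in lower bounds for SGD (compare Drori and Shamir, 2020).

Put $\gamma=\eta\eta_LK$ and $\mu=\min\{L,1/(2\gamma T)\}$. Let $w_1,\dots,w_m$ be equally spaced on the circle of radius $\sigma_G$ about the origin of $\mathbb R^2$. On $\mathbb R^2\times\mathbb R$, define
$$F_i(y,z)=\frac L2\|y\|^2+\langle w_i,y\rangle+\frac\mu2z^2 .$$
Start at a point with $L\|y_0\|^2=\mu z_0^2=\Delta$. This instance is admissible.

For $0<a\le L$, let $\theta_a=\eta\big(1-(1-\eta_La)^K\big)$. Since $\eta_LKa\le1$, we have $\gamma a/2\le\theta_a\le\gamma a$. One round of FedAvg gives
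$$Ly_{t+1}=(1-\theta_L)Ly_t-\theta_L\bar w_t,\qquad z_{t+1}=(1-\theta_\mu)z_t .$$
Here $\bar w_t$ is the mean of the sampled $w_i$. It is centered and independent of $y_t$, with second moment $V=\nu\sigma_G^2/n$.

Thus $E_t=\mathbb E\|Ly_t\|^2$ satisfies $E_0=H$ and $E_{t+1}=(1-\theta_L)^2E_t+\theta_L^2V$. Put $E_*=\min\{H,\theta_LV/2\}$. If $E_t\ge E_*$, then
$$E_{t+1}\ge\big((1-\theta_L)^2+2\theta_L\big)E_*\ge E_*.$$
Hence $E_t\ge E_*$ for all $t$.

Also $\theta_\mu\le1/(2T)$, so $(\mu z_t)^2\ge\mu\Delta/4$ for $t\le T$. By the AM–GM inequality,
$$\mathbb E\|\nabla f(x_t)\|^2\ge\min\left\{H,\frac{\gamma LV}4\right\}+\min\left\{\frac H4,\frac\Delta{8\gamma T}\right\}\ge\min\left\{\frac H4,\sqrt{\frac{HV}{8T}}\right\}.$$
This implies the claim. ∎

### A.4 Auxiliary Lemmas

Both lemmas are standard, and we include the proofs for completeness.

**Lemma 4 (Sampling).** *Let $\mu_1,\dots,\mu_m$ have mean $\bar\mu$, and put $V=\frac1m\sum_i\|\mu_i-\bar\mu\|^2\le\frac1m\sum_i\|\mu_i\|^2$. During $\ell$ rounds of Strategy 1 or 2, each participant $i$ returns $\mu_i$ plus noise. Given the draws, suppose the noises are independent and centered, with variance at most $\sigma^2$. Then the average reply has mean $\bar\mu$ and variance at most $(V+\sigma^2)/(\ell n)$.*

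*Proof.* Each reply has mean $\bar\mu$ and variance at most $V+\sigma^2$. The expected inner product of two distinct centered replies is $-V/(m-1)$ if they belong to the same round of Strategy 2, and zero otherwise. Expand the squared norm of the average. ∎

**Lemma 5 (Serial SGD).** *In each round, let one participant continue SGD for $K$ steps from the previous iterate, with step size $\gamma=\min\{1/L,\sqrt{\Delta/(L\sigma_L^2KT)}\}$. A uniformly chosen query point $\hat x$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le3U_{\rm ser}$.*

*Proof.* Condition on the current point $x$ and worker $i$. Since $\gamma\le1/L$, the next point $x^+$ satisfies
$$\begin{aligned}\mathbb Ef(x^+)&\le f(x)-\gamma\langle\nabla f(x),\nabla F_i(x)\rangle+\frac{L\gamma^2}2\big(\|\nabla F_i(x)\|^2+\sigma_L^2\big)\\&\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\sigma_G^2+\frac{L\gamma^2}2\sigma_L^2 .\end{aligned}$$
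Summing over the $KT$ steps gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma KT}+\sigma_G^2+L\gamma\sigma_L^2\le3U_{\rm ser}.$$
∎
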